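# A Denjoy–Wolff Theorem for Semialgebraic Nonexpansive Mappings and Monotone Vector Fields in Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The Denjoy–Wolff theorem is shown to hold for all nonexpansive self-mappings of a Hadamard manifold exactly when the manifold has the visibility property. It therefore fails in symmetric spaces of rank at least two. The main result restores it, in every rank, for semialgebraic data. Let $M$ be a symmetric space of positive definite matrices with the Riemannian trace metric, and let $T$ be a semialgebraic nonexpansive self-mapping of $M$ without fixed points. Then either $\log(T^kx)/k$ or $\log(T^kx)/\log k$ converges to a nonzero matrix independent of $x$. The same holds for the trajectories of a maximal monotone vector field with full domain, semialgebraic graph and no singularities. The new case is that of sublinear escape, where resolvents drive a descent argument over a field of generalized power series.

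**Keywords** Hadamard manifold · Symmetric space · Nonexpansive mapping · Monotone vector field · Resolvent · Denjoy–Wolff theorem · Hardy field

**Mathematics Subject Classifications (2020)** 47H05 · 47H09 · 53C35 · 14P10

## 1 Introduction

If a maximal monotone operator on a Hilbert space has a zero, its resolvent $J_\lambda(x)$ converges, as $\lambda\to\infty$, to the zero nearest to $x$; see [30]. Li, López, Martín-Márquez and Wang [27] developed the resolvent theory of monotone vector fields on Hadamard manifolds and proved the corresponding theorem there. When there is no singularity, their theorem says only that the resolvent leaves every bounded set. One would like to know where it goes. The same question arises for the trajectories of the field, and for the iterates of a nonexpansive mapping $T$ without fixed points.

The model answer is the Denjoy–Wolff theorem: all orbits converge to one point at infinity. It is known in two general situations.

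The first is that of spaces with hyperbolic behavior at infinity, treated by Beardon [5] and Karlsson [23]; for resolvents see [16, 20]. Among symmetric spaces this covers rank one only.

The second is that of a positive escape rate, that is, $\inf_x d(x,Tx)>0$. It goes back to Pazy [29] in Hilbert spaces, and is covered in nonpositive curvature by Karlsson and Margulis [25] and Gaubert and Vigeral [15].

Outside these situations the accumulation points can be localized [24], but convergence may fail, as Ryu [31] showed in Euclidean space.

Many mappings and vector fields that occur on higher rank spaces are algebraic, and one may hope that this excludes oscillation. In normed spaces, Bewley and Kohlberg [6] and Bolte, Gaubert and Vigeral [8] used hypotheses of this kind to prove the convergence of $T^kx/k$. That limit gives no direction when it vanishes. For the gradient flows attached to quiver representations, Haiden, Katzarkov, Kontsevich and Pandit [18] described the sublinear regime by iterated logarithms, and an extension to geometric invariant theory was conjectured in [21]. These works concern gradient flows of a special form.

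The aim of this paper is to prove the Denjoy–Wolff theorem for every semialgebraic nonexpansive self-mapping $T$ of a symmetric space of positive definite matrices, with its Riemannian metric and with no restriction on the rank. We show that exactly one of the following holds:

$$T\text{ has a fixed point},\qquad \frac{\log T^kx}{k}\to H\neq0,\qquad \frac{\log T^kx}{\log k}\to H\ne0 .$$

Here $H$ does not depend on $x$. Thus the division of isometries into elliptic, linearly escaping and logarithmically escaping ones persists for these nonlinear mappings. The same trichotomy is proved for semialgebraic maximal monotone vector fields with full domain, which need not be gradients or single-valued.

In the third case the resolvent also converges at infinity, but possibly to a different point, so the result cannot be read off from it. We use the resolvent as a first approximate orbit with coefficients in a field of power series. Near any such approximate orbit the problem reduces to a real monotone vector field, and the resolvent of that field shows how to lower the error. Ekeland's principle then makes the error arbitrarily small. A transfer theorem for Hardy fields [2, 3, 19] turns the resulting series into actual curves.

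Two ideas are borrowed. Comparing an orbit with an approximate solution through nonexpansivity goes back to [6] and is central in [18]. The metric space of series that we use is the affine building familiar from [17, 26].

The paper is arranged as follows. Section 2 collects the geometric and algebraic tools. Section 3 describes resolvents in the absence of singularities. Formal approximate orbits are constructed in Section 4. Section 5 contains the main theorem and the characterization of the Hadamard manifolds on which no algebraic hypothesis is needed. It ends with examples, including one from convex optimization.

## 2 Preliminaries

The geometric facts used below can be found in [4, 11]. Let $M$ be a finite-dimensional Hadamard manifold with base point $o$ and boundary at infinity $\partial M$. The Riemannian norm is written $|\cdot|$. The mapping $\exp_o^{-1}$ is nonexpansive, and

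$$2\langle \exp_z^{-1}x,\exp_z^{-1}y\rangle\ \ge\ d^2(z,x)+d^2(z,y)-d^2(x,y).\tag{1}$$

Let $c$ be a unit speed ray from $o$. A sequence $z_j$ converges to $c(\infty)\in\partial M$ if $d(o,z_j)\to\infty$ and $\exp_o^{-1}z_j/d(o,z_j)\to c'(0)$. In that case, for every $x$,

$$d(x,z_j)-d(o,z_j)\to b(x),\qquad \exp_x^{-1}z_j/d(x,z_j)\to-\nabla b(x),$$

where $b$ is the Busemann function of $c$. This function is convex and $C^1$, and $|\nabla b|=1$. For $\ell\ge0$ the point $c(\ell)$ is the projection of $o$ onto $\{b\le-\ell\}$. Hence

$$b(y)\le-\ell\ \Longrightarrow\ d^2(y,c(\ell))\le d^2(o,y)-\ell^2.\tag{2}$$

A set-valued vector field $A$ is *monotone* if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le0\qquad\forall u\in A(x),\ v\in A(y),\tag{3}$$

and *maximal monotone* if, in addition, it has no proper monotone extension. Its *singularities* are the points $x$ with $0\in A(x)$. Its *resolvent* is $J_\lambda(x)=\{z:\exp_z^{-1}x\in\lambda A(z)\}$. We put

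$$\beta(A)=\inf\{|u|:u\in A(x),\ x\in M\}.$$

The *complementary vector field* of $T:M\to M$ is $x\mapsto-\exp_x^{-1}Tx$. Its singularities are the fixed points of $T$.

**Proposition 1** [27, 28] *The resolvents of a monotone vector field are single-valued and nonexpansive on their domains. They are defined on all of $M$ if the field is maximal monotone with full domain. The complementary vector field of a nonexpansive mapping $T:M\to M$ is monotone, and its resolvents are also defined on all of $M$.*

A *trajectory* of a monotone field $A$ is a locally Lipschitz curve $y:[0,\infty)\to M$ with $-y'\in A(y)$ almost everywhere. If $v$ is a locally Lipschitz curve and $u(s)\in A(v(s))$, then (3) gives

$$\frac{d}{ds}\,d(y(s),v(s))\le|v'(s)+u(s)|\quad\text{a.e.}\tag{4}$$

Let $\mathbb P$ be the set of real positive definite $n\times n$ matrices, and let $\|\cdot\|$ be the Frobenius norm. For $x\in\mathbb P$ and symmetric $q$, put $|q|_x=\|x^{-1/2}qx^{-1/2}\|$. This *trace metric* makes $\mathbb P$ a Hadamard manifold, on which $GL_n(\mathbb R)$ acts isometrically by $g\cdot x=gxg^{\mathsf T}$. We take the identity matrix as $o$, so that $\exp_o^{-1}$ is the matrix logarithm. We have

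$$|q|_x\le\|x^{-1}\|\,\|q\|,\qquad \|q\|\le\|x\|\,|q|_x,\qquad d(x,y)=|y-x|_x+O(|y-x|_x^2).\tag{5}$$

The last estimate is uniform as $d(x,y)\to0$, or equivalently as $|y-x|_x\to0$. The invariant function $\phi(x,y)=\operatorname{tr}(x^{-1}y+y^{-1}x)$ satisfies

$$\log\phi(x,y)-\log(2n)\le d(x,y)\le\sqrt n\,\log\phi(x,y).\tag{6}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets given by real polynomial inequalities. A mapping or vector field is semialgebraic if its graph is. The coordinates are always the matrix entries.

**Definition 1** A *matrix symmetric space* is an orbit $M=G\cdot o\subseteq\mathbb P$, with the trace metric, where $G\subseteq GL_n(\mathbb R)$ is a connected semialgebraic subgroup stable under transposition.

Let $\mathfrak p$ be the set of symmetric matrices in the Lie algebra $\mathfrak g$ of $G$. Then $M=\exp\mathfrak p$ is complete and totally geodesic in $\mathbb P$. Examples are $\mathbb P$ itself and the positive diagonal matrices. Through the adjoint representation, every symmetric space of noncompact type is an example, once the metrics of its irreducible factors are suitably normalized.

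The next statement is a case of Kaimanovich's regularity criterion.

**Proposition 2** [22] *If $x_k\in\mathbb P$, $d(x_k,x_{k+1})=o(k)$ and $(\log x_k)/k\to\Xi$, then $d(x_k,e^{k\Xi})=o(k)$.*

A semialgebraic function of one real variable is bounded by a power of that variable near infinity. A real semialgebraic set $S$ has an extension $S(\mathbb K)$ to any real closed field $\mathbb K\supseteq\mathbb R$, and *Tarski's principle* says that first-order statements about such sets have the same truth value over $\mathbb R$ and over $\mathbb K$. In particular, a nonempty semialgebraic subset of $\mathbb K$ that is bounded below has an infimum in $\mathbb K$. See [7].

From now on $\mathbb K$ is the Hahn field of formal sums $f=\sum_{a\in\mathbb R}f_at^a$, with real coefficients, such that every nonempty subset of the support has a largest element. The largest exponent is $\deg f$, with $\deg0=-\infty$, and the sign of $f$ is that of its leading coefficient. This field is real closed and spherically complete [2].

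We call $f$ *finite* if $\deg f\le0$ and *infinitesimal* if $\deg f<0$. The *standard part* of a finite $f$ is $\operatorname{st}f=f_0$. For a positive $f$ that is not finite we put $\operatorname{st}f=\infty$. The degree of a matrix is the largest degree of its entries. Since the exponents are real, the following holds.

(G) *If $|f|\le t^a$ for every real $a>0$, then $f$ is finite. If $f$ exceeds every real number, then $f>t^a$ for some real $a>0$.*

Series are differentiated term by term. Clearly

$$\deg(tf')\le\deg f,\qquad \operatorname{st}(tf'/f)=\deg f\ \ (f\ne0),\qquad f\text{ finite}\Rightarrow tf'\text{ infinitesimal}.\tag{7}$$

The *shift* $\sigma f=\sum_{j\ge0}f^{(j)}/j!$ is the substitution of $t+1$ for $t$. It is an automorphism of the ordered field $\mathbb K$ that fixes $\mathbb R$ and preserves degrees.

**Proposition 3** [13] *If $Z\subseteq\mathbb K^m$ is semialgebraic with coefficients in $\mathbb K$, then the standard parts of the finite points of $Z$ form a closed semialgebraic subset of $\mathbb R^m$.*

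A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Each of its elements has eventually constant sign and a limit in $[-\infty,\infty]$.

**Proposition 4** [2, 3, 19] *Consider finitely many real polynomial equations and inequalities in $t$, in finitely many unknowns, and in their derivatives. If this system has a solution in $\mathbb K$, then it has a solution in a real closed Hardy field containing $\mathbb R(t)$, where $t$ is the germ of the identity.*

Indeed, $\mathbb K$ is an ordered differential subfield of the field of transseries. The differentially algebraic transseries form an elementary substructure of the latter [2], and they can be realized as a Hardy field [19]. A stronger result is proved in [3].

We add two lemmas. For a real symmetric matrix $\Xi$, the entries of $s^\Xi=\exp((\log s)\Xi)$ are finite linear combinations of real powers of $s$. The same expressions define $t^\Xi\in\mathbb P(\mathbb K)$.

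**Lemma 1** *Let $\psi:(0,\infty)\times\mathbb P\to[0,\infty)$ be semialgebraic, and suppose that $\psi(s,s^\Xi)\le s^{o(1)}$ as $s\to\infty$. Then $\psi(t,t^\Xi)$ is finite.*

*Proof* For each $m\in\mathbb N$, the inequality $\psi(s,s^\Xi)^m\le s$ holds for large $s$. It is a Boolean combination of sign conditions on finite linear combinations of real powers of $s$. The eventual sign of such a combination is the sign of the corresponding element of $\mathbb K$. Thus $\psi(t,t^\Xi)^m\le t$ for all $m$, and (G) applies. □

For $x,y\in\mathbb P(\mathbb K)$ put $D(x,y)=\deg\phi(x,y)$. This quantity is invariant under $GL_n(\mathbb K)$, and $D(o,x)=\max\{\deg x,\deg x^{-1}\}$. If $|y-x|_x$ is infinitesimal, then $D(x,y)=0$ and the ratio of the norms $|\cdot|_x$ and $|\cdot|_y$ is infinitesimally close to $1$.

**Lemma 2** *If $M$ is a matrix symmetric space, then $D$ is a complete pseudometric on $M(\mathbb K)$.*

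*Proof* For $e\in\mathbb K^n$ put $\nu_x(e)=\frac12\deg(e^{\mathsf T}xe)$. Then $\exp\nu_x$ is an ultrametric norm on $\mathbb K^n$. Simultaneous diagonalization gives

$$D(x,y)=2\sup_{e\neq0}|\nu_x(e)-\nu_y(e)|,$$

so $D$ is a pseudometric.

If $\{x_j\}\subset M(\mathbb K)$ is a Cauchy sequence, then $\nu_{x_j}$ converges uniformly to some $\nu$, and $\exp\nu$ is again an ultrametric norm. Over a spherically complete field such a norm has an orthogonal basis $e_1,\dots,e_n$ [9, Section 2.4]. After multiplying the $e_i$ by powers of $t$, we have $\nu(\sum f_ie_i)=\max\deg f_i$. Hence $\nu=\nu_x$, where $x\in\mathbb P(\mathbb K)$ is the form for which this basis is orthonormal. Thus $D(x_j,x)\to0$.

By (G), $\inf\{\phi(x,y):y\in M(\mathbb K)\}$ is finite. So $D(x,y)=0$ for some $y\in M(\mathbb K)$. □

## 3 Resolvents of Vector Fields without Singularities

In this section $A$ is a monotone vector field such that $J_\lambda(o)$ is defined for every $\lambda>0$. We write

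$$z_\lambda=J_\lambda(o),\qquad r_\lambda=d(o,z_\lambda),\qquad u_\lambda=\lambda^{-1}\exp_{z_\lambda}^{-1}o\in A(z_\lambda).$$

**Lemma 3** *For $u\in A(x)$ and $0<\lambda<\mu$,*

$$\beta(A)\lambda\le r_\lambda\le2d(o,x)+\lambda|u|,\tag{8}$$

$$2\lambda\langle u,\exp_x^{-1}z_\lambda\rangle\le d^2(o,x)-r_\lambda^2-d^2(x,z_\lambda),\tag{9}$$

$$d^2(z_\lambda,z_\mu)\le r_\mu^2-r_\lambda^2.\tag{10}$$

*If $A$ is the complementary vector field of a nonexpansive mapping $T$, then also*

$$d(Tx,z_\lambda)\le\frac1{1+\lambda}\,d(Tx,o)+\frac\lambda{1+\lambda}\,d(x,z_\lambda).\tag{11}$$

*Proof* The first inequality in (8) holds because $|u_\lambda|=r_\lambda/\lambda$. Since $x=J_\lambda(\exp_x\lambda u)$, nonexpansivity gives $d(z_\lambda,x)\le d(o,x)+\lambda|u|$, which proves the second.

Inequality (9) follows from (3) and (1). Taking $(x,u)=(z_\mu,u_\mu)$ in (9) and using (1) again, we get

$$(\mu+\lambda)\,d^2(z_\lambda,z_\mu)\le(\mu-\lambda)(r_\mu^2-r_\lambda^2),$$

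and hence (10).

In the complementary case, $z_\lambda$ lies on the geodesic from $o$ to $Tz_\lambda$, at the fraction $\lambda/(1+\lambda)$ of its length. So (11) follows from the convexity of $d(Tx,\cdot)$ and the nonexpansivity of $T$. □

Parts (i) and (ii) of the next result are the vector field form of a known argument; compare [15, 25]. Part (iii) is what the descent in Section 4 requires.

**Proposition 5** *Suppose that $\beta=\beta(A)>0$. Then $|u_\lambda|\to\beta$, and there is a unit speed ray $c$ from $o$, with Busemann function $b$, such that the following assertions hold.*

(i) *$\langle u,\nabla b(x)\rangle\ge\beta$ whenever $u\in A(x)$.*

(ii) *$d(z_\lambda,c(\beta\lambda))=o(\lambda)$.*

(iii) *If $M$ is a matrix symmetric space, $c(s)=e^{s\xi}$ and $X(x)=\frac12(\xi x+x\xi)$, then $|u_\lambda+\beta X(z_\lambda)|\to0$.*

*Proof* By (8), $|u_\lambda|=r_\lambda/\lambda\to\beta$. Choose $\lambda_j\to\infty$ such that $z_{\lambda_j}$ converges to a point $c(\infty)$. Dividing (9) by $2\lambda\,d(x,z_\lambda)$ and passing to the limit along $\lambda_j$ gives (i).

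By convexity and (i),

$$0=b(o)\ge b(z_\lambda)+\lambda\langle\nabla b(z_\lambda),u_\lambda\rangle\ge b(z_\lambda)+\beta\lambda .$$

So (ii) follows from (2).

To prove (iii), let $b_-$ be the Busemann function of the ray $s\mapsto e^{-s\xi}$. By (ii), $b_-(z_\lambda)=\beta\lambda+o(\lambda)$. The convexity of $b_-$ then gives $\langle\nabla b_-(z_\lambda),u_\lambda\rangle\le-\beta+o(1)$. Together with (i) and $|u_\lambda|\to\beta$, this yields

$$|u_\lambda-\beta\nabla b(z_\lambda)|\to0,\qquad|u_\lambda+\beta\nabla b_-(z_\lambda)|\to0.\tag{12}$$

We may regard $b$ and $b_-$ as Busemann functions on $\mathbb P$. This does not change their gradients at points of $M$. The convex function $f=b+b_-$ is nonnegative and vanishes exactly on the union of the lines parallel to $c$, which is $N=\{x\in\mathbb P:x\xi=\xi x\}$; see [11, Chapter II.10]. On $N$ we have $X=-\nabla b$.

The centralizer of $\xi$ in $GL_n(\mathbb R)$ is transitive on $N$ and preserves $f$, $X$ and $\nabla b$. Use it to move the projection of $z_\lambda$ onto $N$ to $o$. Then $z_\lambda$ is moved to a point $e^{\eta_\lambda}$ with $\eta_\lambda\perp T_oN$. If $\|\eta_\lambda\|\ge\varepsilon$, convexity gives

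$$|\nabla f(z_\lambda)|\ge\varepsilon^{-1}\min\{f(e^\eta):\eta\perp T_oN,\ \|\eta\|=\varepsilon\}>0 .$$

Since $|\nabla f(z_\lambda)|\to0$ by (12), it follows that $\eta_\lambda\to0$. By continuity and invariance, $|X(z_\lambda)+\nabla b(z_\lambda)|\to0$. Now (12) gives (iii). □

The following terminology lets us treat flows and iterations together.

**Definition 2** A *semialgebraic system* on a matrix symmetric space $M$ is one of the following.

(a) (*Continuous case*) A semialgebraic maximal monotone vector field $A$ with full domain. Its *orbits* are its trajectories, and $\Gamma$ denotes its graph.

(b) (*Discrete case*) A semialgebraic nonexpansive mapping $T:M\to M$, with complementary vector field $A$. Its *orbits* are the sequences $y(s)=T^sx$, $s=0,1,2,\dots$, and $\Gamma=\{(x,x-Tx):x\in M\}$.

The system is *parabolic* if $A$ has no singularity and $\beta(A)=0$.

In both cases $\Gamma$ is semialgebraic, and closed in the product of $M$ with the symmetric matrices. In the discrete case, (5) shows that $|A(x)|$ and $|x-Tx|_x$ are comparable when either is small.

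**Proposition 6** *For a parabolic semialgebraic system there is a nonzero $\Xi\in\mathfrak p$ such that $d(z_\lambda,\lambda^\Xi)=o(\log\lambda)$.*

*Proof* The function $\lambda\mapsto\inf\{\phi(o,x):(x,u)\in\Gamma,\ |u|_x\le1/\lambda\}$ is real-valued and semialgebraic, so it grows at most like a power of $\lambda$. By (6) and (8), $r_\lambda=O(\log\lambda)$.

The curve $z_\lambda$ is definable in the real exponential field, which is o-minimal [32]. Hence the bounded function $(\log z_\lambda)/\log\lambda$ has a limit $\Xi\in\mathfrak p$. By (10), $d(z_\lambda,z_\mu)=o(\log\lambda)$ uniformly for $\lambda\le\mu\le e\lambda$. Proposition 2, applied to $z_{e^k}$, now gives the stated estimate.

The function $m(s)=\inf\{|u|_x:(x,u)\in\Gamma,\ \phi(o,x)\le s\}$ is semialgebraic for $s\ge2n$. It is positive because there is no singularity. Thus $m(s)\ge s^{-N}$ for some $N\ge1$ and all large $s$. If $\Xi=0$, then eventually $\phi(o,z_\lambda)\le\lambda^{1/(2N)}$, and so

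$$\lambda^{-1/2}\le m(\lambda^{1/(2N)})=O(r_\lambda/\lambda)=O(\lambda^{-1}\log\lambda).$$

This is impossible. □

## 4 Formal Approximate Orbits

Throughout this section a parabolic semialgebraic system is fixed. A point of $M(\mathbb K)$ is thought of as a formal curve in $M$ with time variable $t$.

**Definition 3** The *residual* of $v\in M(\mathbb K)$ is the element of $[0,\infty]$ given by

$$R(v)=\inf\{\operatorname{st}(t\,|v'+u|_v):(v,u)\in\Gamma(\mathbb K)\}$$

in the continuous case, and by

$$R(v)=\operatorname{st}\big(t\,|\sigma v-Tv|_{\sigma v}\big)$$

in the discrete case. Its lower semicontinuous envelope is

$$\rho(w)=\sup_{\gamma>0}\ \inf\{R(v):D(v,w)<\gamma\}\ \le R(w).$$

**Lemma 4** *There is $v\in M(\mathbb K)$ with $R(v)<\infty$.*

*Proof* Put $\psi(s,p)=\inf\{\phi(p,x)+s|u|_x:(x,u)\in\Gamma\}$. Testing with $x=z_s$ and using Proposition 6, we find $\psi(s,s^\Xi)\le s^{o(1)}$. By Lemma 1 there is $(v,u)\in\Gamma(\mathbb K)$ such that $\phi(t^\Xi,v)$ and $t|u|_v$ are finite.

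Write $v=t^{\Xi/2}\cdot p$. Then $p$ and $p^{-1}$ are finite, and therefore so are

$$t|v'|_v=\big|tp'+\tfrac12(\Xi p+p\Xi)\big|_p\qquad\text{and}\qquad t|\sigma v-v|_v=t\,\big|(1+t^{-1})^{\Xi/2}\cdot\sigma p-p\big|_p .$$

The triangle inequality gives $R(v)<\infty$ in both cases. □

For $x\in M(\mathbb K)$ and a symmetric matrix $q$ over $\mathbb K$, write

$$E(x,q)=\operatorname{st}|tx'+q|_x .$$

The next lemma says that, near any point where $\rho$ is finite, the residual is governed by a real monotone vector field.

**Lemma 5** *Let $\rho(w)<\infty$. There are a real number $\gamma>0$ and a monotone vector field $F$ on $M$, with nonempty semialgebraic graph $Y$ and with all resolvents defined at $o$, such that the following assertions hold.*

(i) *If $(x,q)\in Y(\mathbb K)$ and $D(o,x)\le\gamma$, then some $v\in M(\mathbb K)$ satisfies $D(v,w)=D(o,x)$ and $R(v)\le E(x,q)$.*

(ii) *If $D(v,w)\le\gamma$ and $R(v)<C<\infty$, then some $(x,q)\in Y(\mathbb K)$ satisfies $D(o,x)=D(v,w)$ and $E(x,q)<C$.*

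*Proof* *Step 1: a moving frame.* By Tarski's principle, $w=g\cdot o$ for some $g\in G(\mathbb K)$. Put $h=\sigma g\in G(\mathbb K)$ and $\omega=tg^{-1}g'$. The group $G$ is open in its real Zariski closure, which is nonsingular. Differentiating the equations of that closure at $g$ shows that $\omega\in\mathfrak g(\mathbb K)$.

In the continuous and the discrete case, respectively, define

$$Z=\{(x,\ t\,g^{-1}\!\cdot u+\omega x+x\omega^{\mathsf T}):(g\cdot x,u)\in\Gamma(\mathbb K)\},$$

$$Z=\{(x,\ t(x-h^{-1}\!\cdot T(g\cdot x))):x\in M(\mathbb K)\}.$$

We claim that

$$R(g\cdot x)=\inf\{E(x,q):(x,q)\in Z\}\qquad\text{if }D(o,x)<\tfrac12 .\tag{13}$$

In the continuous case this is the product rule. In the discrete case, invariance gives $R(g\cdot x)=\operatorname{st}|t(\sigma x-x)+q|_{\sigma x}$, where $(x,q)\in Z$. By (5), both $|\sigma x-x|_x$ and $|t(\sigma x-x)-tx'|_x$ have degree at most $2D(o,x)-1<0$. This proves (13).

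We identify a pair $(x,q)$ with the triple $(x,x^{-1},q)$ and use the Euclidean norm of triples. By (5) and (7),

$$E(x,q)<\infty\ \Longrightarrow\ \deg(x,x^{-1},q)\le D(o,x).\tag{14}$$

Since $\rho(w)<\infty$, (13) and (14) show that $Z$ has points of norm at most $t^a$ for every real $a>0$. By (G), the infimum of the norm on $Z$ is finite. Let $Y$ be the set of standard parts of the finite points of $Z$. It is nonempty, and it is closed and semialgebraic by Proposition 3.

*Step 2: comparison of $Z$ and $Y(\mathbb K)$.* Let $I$ be the set of $s\in\mathbb K$, $s\ge1$, with the following property: every point of norm at most $s$ in either of the sets $Z$, $Y(\mathbb K)$ is within $1/s$ of a point of the other.

The set $I$ is semialgebraic over $\mathbb K$ and is an initial segment of $[1,\infty)$. It contains every real $s\ge1$. Indeed, the standard part of a finite point of either set belongs to $Y$, and every point of $Y$ is infinitesimally close to a point of $Z$. So either $I$ is unbounded, or its supremum exceeds every real number. By (G), $t^a\in I$ for some real $a>0$.

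Put $\gamma=\min\{a,1\}/4$. Let $(x,q)$ belong to one of the two sets, with $D(o,x)\le\gamma$ and $E(x,q)<\infty$. By (14), the other set contains a point $(\tilde x,\tilde q)$ such that $\tilde x-x$ and $\tilde q-q$ have degree at most $-a$. By (7), so does $t(\tilde x-x)'$. By (5), the $|\cdot|_x$-norms of these three matrices are infinitesimal. Therefore

$$D(x,\tilde x)=0,\qquad E(\tilde x,\tilde q)=E(x,q).$$

Together with (13), this proves (i) and (ii).

*Step 3: $Y$ is the graph of a monotone field.* The set $Z$ is the member of a real semialgebraic family that corresponds to the parameters $(t,g,\omega)$, respectively $(t,g,h)$. For each $j\in\mathbb N$, the conditions $t>j$ and $j\in I$ are first-order conditions on these parameters, with real coefficients. By Tarski's principle they are also satisfied by real parameters $t_j>j$, $g_j,h_j\in G$ and $\omega_j\in\mathfrak g$. The corresponding real sets $Z_j$ converge to $Y$ in the sense of Kuratowski.

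In the continuous case, $Z_j$ is the graph of a field $F_j$ obtained from $t_jA$ by applying an isometry and adding a Killing field. Killing fields satisfy (3) with equality, so $F_j$ is maximal monotone with full domain.

In the discrete case, let $F_j$ be $t_j$ times the complementary field of the nonexpansive mapping $x\mapsto h_j^{-1}\cdot T(g_j\cdot x)$. We have $t_j\to\infty$, and $\exp_x^{-1}y=y-x+O(\|y-x\|^2)$ locally uniformly. Hence the graphs of the $F_j$ also converge to $Y$.

In both cases (3) passes to the limit, so $Y$ is the graph of a monotone field $F$. Fix $\lambda>0$. The points $J^{F_j}_\lambda(o)$ exist by Proposition 1. They are bounded by (8), applied to points of the graphs of $F_j$ that converge to a point of $Y$. Any accumulation point $z$ satisfies $(z,\lambda^{-1}\exp_z^{-1}o)\in Y$. Thus $J_\lambda^F(o)$ is defined. □

**Lemma 6** *Let $0<\rho(w)<\infty$. Then there is $\delta>0$ such that*

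$$\inf\{R(v):D(v,w)\le\delta\}\le\rho(w)-\delta .$$

*Proof* Take $F$, $Y$ and $\gamma$ from Lemma 5, and put $\beta=\beta(F)$. A real point $(x,q)\in Y$ has $D(o,x)=0$ and $E(x,q)=|q|_x$. Hence Lemma 5(i) gives $\rho(w)\le\beta$. In particular $\beta>0$, and Proposition 5 applies to $F$. Let $\xi$, $b$ and $X$ be as in that proposition.

We first show that $\rho(w)=\beta$. Choose an orthonormal basis in which $\xi$ is diagonal, with entries $\xi_1\le\dots\le\xi_n$. Let $\Delta_j$ be the leading principal minors in that basis, with $\Delta_0=1$. By [11, Chapter II.10],

$$b(x)=-\sum_{j=1}^n\xi_j\log\frac{\Delta_j(x)}{\Delta_{j-1}(x)}.$$

Thus $db_x(q)$ is a rational function of $(x,q)$. The inequality $db_x(q)\le|q|_x$ holds for all symmetric $q$, and $db_x(q)\ge\beta$ holds on $Y$. Both extend to $\mathbb K$.

By (7), $\operatorname{st}db_x(tx')$ is a fixed linear combination of the numbers $\deg\Delta_j(x)$, and $|\deg\Delta_j(x)|\le jD(o,x)$. So there is a real constant $C$ such that

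$$E(x,q)\ge\beta-C\,D(o,x)\qquad\forall(x,q)\in Y(\mathbb K).$$

Lemma 5(ii) now gives $\rho(w)\ge\beta$.

Put $\delta=\min\{\beta,\gamma\}$. For real $\varepsilon>0$ consider the semialgebraic set

$$Y_\varepsilon=\{(x,q)\in Y:\ |q|_x\le\beta+\varepsilon,\ \ |q+\beta X(x)|_x\le\varepsilon\}.$$

By Proposition 5, it contains the pairs $(z_\lambda,u_\lambda)$ associated with $F$ for all large $\lambda$. Take $\lambda=(\delta/\beta)\log s$. Proposition 5(ii) and (6) give

$$\inf\{\phi(s^{\delta\xi},x):(x,q)\in Y_\varepsilon\}\le s^{o(1)}.$$

By Lemma 1, there is $(x,q)\in Y_\varepsilon(\mathbb K)$ such that $x=t^{\delta\xi/2}\cdot p$, with $p$ and $p^{-1}$ finite. Since $\|\xi\|=1$, we have $D(o,x)\le\delta$. Moreover, $|tx'-\delta X(x)|_x=|tp'|_p$ is infinitesimal by (7). Consequently,

$$E(x,q)=\operatorname{st}\Big|\Big(1-\frac\delta\beta\Big)q+\frac\delta\beta\big(q+\beta X(x)\big)\Big|_x\le\beta-\delta+\varepsilon .$$

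Since $\delta$ does not depend on $\varepsilon$, Lemma 5(i) completes the proof. □

**Theorem 1** *For every parabolic semialgebraic system, $\inf\{R(v):v\in M(\mathbb K)\}=0$.*

*Proof* The function $\rho$ is nonnegative and lower semicontinuous. It is not identically infinite, by Lemma 4. By Lemma 2, Ekeland's principle [14] applies on the metric quotient of $(M(\mathbb K),D)$. It gives a point $w$ such that $\rho(w)<\infty$ and

$$R(v)\ge\rho(v)\ge\rho(w)-\tfrac12D(v,w)\qquad\forall v\in M(\mathbb K).$$

If $\rho(w)>0$, this contradicts Lemma 6. Hence $\rho(w)=0$. □

## 5 Asymptotic Behavior of the Orbits

We can now prove the main result.

**Theorem 2** *For a semialgebraic system on a matrix symmetric space, exactly one of the following assertions holds.*

(i) *$A$ has a singularity, and all orbits are bounded.*

(ii) *$\beta(A)>0$, and there is $H\in\mathfrak p$ with $\|H\|=\beta(A)$ such that every orbit satisfies*
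$$\lim_{s\to\infty}\frac{\log y(s)}{s}=H .$$

(iii) *The system is parabolic, and there is a nonzero $H\in\mathfrak p$ such that every orbit satisfies*
$$\lim_{s\to\infty}\frac{\log y(s)}{\log s}=H .$$

*Proof* Any two orbits stay at bounded distance from each other, by nonexpansivity or by (4). This proves boundedness when there is a singularity. Since $\log=\exp_o^{-1}$ is nonexpansive, it also shows that the limits, if they exist, do not depend on the orbit.

Suppose that $\beta=\beta(A)>0$, and take $c$ and $b$ from Proposition 5. In the discrete case, subtracting $r_\lambda$ from (11) and letting $\lambda\to\infty$ gives $b(Tx)\le b(x)-\beta$. In the continuous case we use Proposition 5(i). Either way,

$$b(y(s))\le b(y(0))-\beta s.$$

On the other hand, $d(x,y(s))\le d(x,y(0))+s|u|$ whenever $u\in A(x)$, so $d(o,y(s))\le\beta s+o(s)$. By (2), $d(y(s),c(\beta s))=o(s)$. This proves (ii).

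Suppose from now on that the system is parabolic.

*Step 1: real approximate orbits.* Let $\varepsilon>0$. By Theorem 1 there is $v\in M(\mathbb K)$ with $R(v)<\varepsilon$. Fix an integer $N>D(o,v)$. In the continuous case, for a suitable $u$,

$$(v,u)\in\Gamma,\qquad\phi(o,v)\le t^N,\qquad t|v'+u|_v\le\varepsilon.\tag{15}$$

In the discrete case put $\hat v=\sum_{j=0}^{2N+1}v^{(j)}/j!$. Then $\deg(\sigma v-\hat v)\le-N-2$, so $|\sigma v-\hat v|_{\sigma v}$ has degree at most $-2$. Therefore

$$v\in M,\quad\hat v\in\mathbb P,\quad\phi(o,v)\le t^N,\quad\phi(o,\hat v)\le t^N,\quad t|\hat v-Tv|_{\hat v}\le\varepsilon.\tag{16}$$

Each of (15) and (16) is a finite disjunction of systems of the kind considered in Proposition 4. So it has a solution in a real closed Hardy field. We keep the notation $v,u,\hat v$ for this solution. These are now matrix functions of a real variable $s$, and they satisfy (15) or (16) for all large $s$.

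In the continuous case, (4) and (15) give

$$d(y(s),v(s))\le\varepsilon\log s+O(1).\tag{17}$$

For the discrete case, note that a bounded element $f$ of the Hardy field satisfies $sf'(s)\to0$. Indeed, the limit exists, and a nonzero limit would make $f$ unbounded. Hence, for every integer $a$, an element that is $O(s^a)$ has derivative $O(s^{a-1})$. Thus $v^{(2N+2)}(s)=O(s^{-N-2})$. Taylor's formula and (5) give $|v(s+1)-\hat v(s)|_{\hat v(s)}=O(s^{-2})$. By (5) and (16),

$$d(v(s+1),Tv(s))\le\varepsilon/s+O(s^{-2}).$$

Since $T$ is nonexpansive, summation gives (17) in this case too.

*Step 2: existence of the limit.* The Hardy field is real closed, so

$$v=Q\operatorname{diag}(\mu_1,\dots,\mu_n)\,Q^{\mathsf T},$$

where $Q$ is orthogonal and all entries belong to the field. The matrix $Q(s)$ converges. Each function $s\mu_i'/\mu_i$ has a limit, which by l'Hôpital's rule is also the limit of $(\log\mu_i)/\log s$. This limit is finite, because $s^{-N}\le\mu_i\le s^N$. Hence $(\log v(s))/\log s$ converges to a matrix $H_\varepsilon$. By (17),

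$$\limsup_{s\to\infty}\Big\|\frac{\log y(s)}{\log s}-H_\varepsilon\Big\|\le\varepsilon .$$

As $\varepsilon$ is arbitrary, $(\log y(s))/\log s$ satisfies the Cauchy criterion. Let $H\in\mathfrak p$ be its limit.

*Step 3: the limit is not zero.* Put $L(s)=\max\{d(o,y(s')):s'\le s\}$.

In the continuous case write $L=L(2\lambda)$. By (9),

$$\frac d{ds}\,d^2(y(s),z_\lambda)\le\frac{L^2-r_\lambda^2}{\lambda}\qquad\text{a.e. on }[0,2\lambda].$$

Integration gives $2(r_\lambda^2-L^2)\le(r_\lambda+L)^2$, that is, $r_\lambda\le3L(2\lambda)$.

In the discrete case take $y(0)=o$ and $\lambda=k\in\mathbb N$. Iterating (11) $k$ times gives

$$d(T^ko,z_k)\le L(k)+\Big(\frac k{k+1}\Big)^kr_k\le L(k)+\frac{r_k}2,$$

and hence $r_k\le4L(k)$.

If $H=0$, then $L(s)=o(\log s)$, and so $r_k=o(\log k)$ in both cases. This contradicts Proposition 6. □

**Corollary 1** *Let $M$ be a matrix symmetric space.*

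(i) *If $T:M\to M$ is semialgebraic and nonexpansive and has no fixed point, then there is a point of $\partial M$ to which $T^kx$ converges for every $x\in M$.*

(ii) *If $A$ is a semialgebraic maximal monotone vector field with full domain and no singularity, then all its trajectories converge to one point of $\partial M$.*

(iii) *If $T:M\to M$ is semialgebraic and firmly nonexpansive in the sense of [27], then every orbit converges in $M\cup\partial M$.*

*Proof* Assertions (i) and (ii) follow from Theorem 2, since $H\neq0$. For (iii), use (i) if there is no fixed point and [1] otherwise. □

Without an algebraic hypothesis, the validity of the Denjoy–Wolff theorem is a restriction on the manifold. A Hadamard manifold has the *visibility property* if any two distinct points of $\partial M$ are joined by a geodesic line. In that case each horoball has only its center as a limit point at infinity. Otherwise there are distinct points of $\partial M$ whose Tits angle is smaller than $\pi/2$; see [4] and [11, Chapter II.9]. The sufficiency in the next theorem is essentially known [5, 24].

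**Theorem 3** *For a Hadamard manifold $M$ the following assertions are equivalent.*

(i) *$M$ has the visibility property.*

(ii) *The orbits of every nonexpansive mapping $T:M\to M$ without fixed points converge to a point of $\partial M$.*

*In particular, semialgebraicity cannot be omitted from Corollary 1(i) in any space of rank at least two.*

*Proof* (i)⇒(ii) Since $d(z_\lambda,Tz_\lambda)=r_\lambda/\lambda$ and there is no fixed point, $r_\lambda\to\infty$. Let $b$ be the Busemann function of an accumulation point of $z_\lambda$. By (11), $b\circ T\le b$, so each orbit stays in a horoball.

The orbits are unbounded, by the estimate $r_k\le4L(k)$ above, whose proof used only (11). By Całka's theorem [12], an unbounded orbit of a nonexpansive mapping of a proper metric space eventually leaves every bounded set. So the orbits converge to the center of the horoball.

(ii)⇒(i) Suppose that visibility fails, and take $\zeta\ne\zeta'$ in $\partial M$ with Tits angle smaller than $\pi/2$. Along any ray toward either point, both Busemann functions decrease at a rate bounded away from zero. Let $\zeta_k$ alternate between $\zeta$ and $\zeta'$, and fix a metric inducing the topology of $M\cup\partial M$.

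We choose numbers $\varepsilon_k>0$, horoballs $B_k$ centered at $\zeta_k$, and integers $n_k\ge1$ inductively. Let $S_k$ move each point $x$ toward $\zeta_k$ by the distance $\min\{\varepsilon_k,d(x,B_k)\}$. This mapping is the resolvent of order $\varepsilon_k$ of the subdifferential of $d(\cdot,B_k)$, so it is nonexpansive. Put $T_k=S_k\circ\dots\circ S_1$.

At stage $k$, take $\varepsilon_k=2^{-k}/\max\{1,n_1,\dots,n_{k-1}\}$. The set $B_1\cap\dots\cap B_{k-1}$ contains a ray toward $\zeta_k$, starting at some point $p$. The $T_k$-orbit of $p$ runs along this ray and reaches $B_k$ after a finite number $n_k$ of steps. Choose $B_k$ so deep that the closed ball of radius $d(o,p)+1$ about the arrival point lies within $1/k$ of $\zeta_k$.

The mappings $T_k$ converge uniformly to a nonexpansive mapping $T$, and $d(Tx,T_kx)\le\sum_{j>k}\varepsilon_j\le1/n_k$ for all $x$. Hence

$$d(T^{n_k}o,T_k^{n_k}p)\le1+d(o,p).$$

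So the orbit of $o$ accumulates at both $\zeta$ and $\zeta'$. It is unbounded, so $T$ has no fixed point, and (ii) fails. □

*Remark 1* Theorem 2 concerns nonexpansivity for the Riemannian distance. It makes no claim for Finsler metrics such as Thompson's. Nor does it cover the iterates of $J_\lambda$ for a general semialgebraic field, since $J_\lambda$ need not be semialgebraic.

*Example 1* The following self-mappings of $\mathbb P$ are semialgebraic and nonexpansive: congruences, inversion, the powers $x\mapsto x^r$ with rational $r\in[0,1]$, and the translations $x\mapsto x+q$ with $q$ positive semidefinite [10]. Both properties are preserved by composition. By the convexity of the distance, they are also preserved by taking the pointwise geometric mean of two mappings. Theorem 2 applies to every mapping built in this way. This includes the Riccati mappings $x\mapsto q+g(x^{-1}+p)^{-1}g^{\mathsf T}$, with $g$ invertible and $p,q$ positive semidefinite, and their geometric means.

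*Example 2* In the parabolic case the orbits and the resolvent may have different limits. Let $M$ consist of the positive definite block diagonal matrices $(x,y)$ with blocks of sizes $2$ and $1$. Put

$$T(x,y)=(g\cdot x,\ y+1),\qquad g=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Computing $T^ko$ gives $H=\operatorname{diag}(2,-2,1)$.

The resolvent $z_\lambda=(x,y)$ satisfies $Tz_\lambda=z_\lambda^{1+1/\lambda}$. This gives $y=\lambda^{1+o(1)}$ and $\det x=1$. Moreover, $\operatorname{tr}(x^{-1}(g\cdot x))=2+x_{22}^2$ and $d(x,g\cdot x)=\|\log x\|/\lambda=\lambda^{-1+o(1)}$. Hence $x_{22}=\lambda^{-1+o(1)}$. The first block of the matrix $\Xi$ in Proposition 6 is traceless, so this forces $\Xi=\operatorname{diag}(1,-1,1)$, which is not proportional to $H$.

We close with an application to minimization problems without solutions.

*Example 3* Let $f$ be a real-valued geodesically convex function on a matrix symmetric space, and suppose that $\partial f$ is semialgebraic. The field $\partial f$ is maximal monotone with full domain; see [27, Example 1]. If $f$ has no minimizer, Corollary 1 shows that all subgradient trajectories converge to one point at infinity.

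Suppose in addition that $f$ is bounded below. Then $\beta(\partial f)=0$ by Ekeland's principle, and Theorem 2 gives

$$\log y(s)=(\log s)H+o(\log s),\qquad H\neq0 .$$

This applies to the Kempf–Ness functions $f(x)=\log\langle\pi(x)e,e\rangle$, where $\pi$ is a rational representation of $G$ compatible with transposition and $e\ne0$. For these functions, being bounded below without a minimizer is the case of a semistable vector $e$ that is not polystable. We thus obtain the existence of the leading logarithmic term for every such representation. The lower order terms, found for quivers in [18], are not determined here.
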